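# A Sharp Multiplicative-Depth Threshold for Decision Tree Training on Encrypted Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server that trains a decision tree on homomorphically encrypted data can keep its circuit shallow by letting a client decrypt statistics and choose the splits. Akavia et al. do so with one round per tree level, and with communication that is linear in the number $N$ of candidate splits and independent of the dataset size. We ask how much a deeper circuit can save.

We study servers that release bounded real polynomials of the data with bounded error, as in the CKKS scheme, at costs independent of the dataset size. The goal is a tree of fixed depth $d$ whose splits are optimal up to an additive $\gamma$, where $\gamma$ is polynomially small in $1/N$ and in the data's distance from the thresholds. We prove a threshold at multiplicative depth $\log(1/\gamma)$. At depth $(1-\epsilon)\log(1/\gamma)$, protocols with a fixed number $r$ of rounds must release $\Omega(N^{d/r}\log(1/\gamma))$ bits. Deterministic ones must release $\Omega(N^{\lceil d/r\rceil}\log(1/\gamma))$ bits, which soft-step statistics already achieve. At depth $(1+\epsilon)\log(1/\gamma)$, a randomized server computes the tree without interaction. The lower bounds hold for fractional labels, and for binary labels if the released values do not depend on the order of the examples.

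**Keywords:** fully homomorphic encryption · decision trees · training · multiplicative depth · round complexity · lower bounds

## 1 Introduction

Fully homomorphic encryption (FHE) lets a server evaluate polynomials on data that it cannot read. Its cost rises quickly with the multiplicative depth of the computation. Many protocols therefore hand the steps of high degree, such as division and comparison, to a client holding the secret key, and pay in rounds and communication instead.

Decision tree training is a natural example. At each node, the greedy algorithm selects the best of $N=k|S|$ splits, for $k$ features and a set $S$ of thresholds. In the protocol of Akavia, Leibovich, Resheff, Ron, Shahar and Vald [1], the server computes label counts using a low degree *soft-step function*, and the client selects the split. A tree of depth $d$ takes $d$ rounds and $O(2^dN)$ ciphertexts for two labels, however large the dataset is. The intended client is a key-management service, so any reduction of its role is valuable.

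The server in [1] only adds up contributions of individual examples. But it holds the entire dataset and could do much more, such as multiplying statistics, discarding poor candidates, or working ahead on the likely winner. Lower bounds for distributed or streamed data do not constrain such a server. Neither does the high degree of the comparison function, since the client can settle a comparison by decrypting one number. This raises the question of how much depth the server needs before it can lighten the client's load.

**Our Contribution.** Call a tree *$\gamma$-greedy* if every split has normalized Gini gain within $\gamma$ of the best. As in the correctness theorem of [1], the features are at distance at least $\delta$ from the thresholds. Fix $d$, the number of rounds $r$, and $\epsilon\in(0,1)$. For $k\ge C$ and $\gamma\le(\delta/N)^C$, where $C=C(d,r,\epsilon)$, we prove the following.

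1. *Below the threshold:* at multiplicative depth at most $(1-\epsilon)\log(1/\gamma)$, randomized protocols release $\Omega(N^{d/r}\log(1/\gamma))$ bits, and deterministic protocols release $\Omega(N^{\lceil d/r\rceil}\log(1/\gamma))$ bits (Theorem 3).
2. *Tightness:* soft-step statistics of degree $O(\delta^{-1}\log(1/\gamma))$ match the deterministic bound, and hence the randomized bound when $r$ divides $d$ (Theorem 1).
3. *Above the threshold:* at depth $(1+\epsilon)\log(1/\gamma)$, a randomized server succeeds with probability $2/3$ in one round, releasing only the $(2^d-1)\lceil\log N\rceil$ bits that describe the splits (Theorem 2).

Thus, with $d$ rounds, raising the degree from logarithmic in $1/\gamma$ to $\gamma^{-1+\epsilon}$ improves on the approach of [1] by at most a constant factor. In this range, a deterministic protocol that saves even one round needs communication at least quadratic in $N$. At degree $\gamma^{-1-\epsilon}$ the client's help is no longer needed. The critical exponent is the same for every $d$, although the $d$ levels are chosen one after another.

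**Scope.** Our model (Definition 2) describes approximate arithmetic without overflow, as in CKKS [3], with worst-case errors. It does not cover modular wrap-around or programmable bootstrapping. Costs must be independent of the dataset size, and our hard datasets have size exponential in $k$. Labels may be fractional, as residuals are in boosting. For binary labels the lower bounds assume that the released values are invariant under reordering the examples, which is true in [1].

**Our technique for eliminating a round.** We encode pointer chasing in the labels, at a scale where a value released with $b$ bits is effectively a polynomial of degree $O(b/\log(1/\gamma))$. We then study the largest minor of the Jacobian of one round's polynomials. A hybrid argument finds a subtree whose variables have little effect on this minor. Any small change in that subtree can be cancelled by moving other variables, so the round can be answered in advance. The cancellation is holomorphic, which lets us repeat the argument.

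**Prior work on training and on lower bounds.** For *training*, the closest work is [1]. Shin et al. [16] train trees under CKKS without intermediate decryption. Multi-party protocols such as [8] have communication that grows with the dataset. For *lower bounds*, the degree of a single comparison is well understood [5,4], while rational functions, and hence clients that divide, need exponentially smaller degree [13]. Streaming bounds for a single split appear in [15,17], and round hierarchies for linear queries in [2]. With exact arithmetic, a few polynomial tests suffice to find a maximum [19], which is one reason we charge for precision. We know of no earlier bound relating depth, rounds and communication in client-aided training.

Our proof follows the outline of *round elimination* for pointer chasing [14,11]. Choosing a largest minor is the maximal-volume principle [7], and the penalized maximization in Lemma 4 resembles density-restoring arguments [6]. The lookahead in Theorem 1 is folklore. Theorem 2 applies the sum over paths from the prediction algorithm of [1] to the training process itself.

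## 2 Preliminaries

This section fixes the training problem and the protocol model, and lists the classical results that we use.

### 2.1 Terminology and notations

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. For a vector $x$, $|x|$ is its maximum norm and $x_V$ is its restriction to the coordinates $V$. For a multi-index $\alpha$, $|\alpha|$ is the sum of its entries. A *box* is a product of closed real intervals of positive length. A circuit of multiplicative depth $j$ computes polynomials of degree at most $2^j$.

### 2.2 Greedy Decision Trees

Let $S=\{\theta_1<\dots<\theta_s\}$. A *dataset* consists of $n$ examples $x\in[-1,1]^k$, whose features are at distance at least $\delta$ from $S$, with labels $y_x\in[-1,1]$. The label $y$ stands for the likelihood vector $(\frac{1+y}2,\frac{1-y}2)$ and is *binary* if $y=\pm1$. We assume that each of the $s+1$ cells cut out by $S$ contains an allowed feature value.

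A *split* is a set $a=\{x: x[i]\ge\theta\}$ with $\theta\in S$, so there are $N=ks$ splits. For a region $R$ put
$$\mu_\pm(R)=\frac1n\sum_{x\in R}\frac{1\pm y_x}{2},\qquad \mathsf{imp}(R)=\frac{2\mu_+(R)\mu_-(R)}{\mu_+(R)+\mu_-(R)},$$
with $0/0=0$. This is the weighted Gini impurity divided by $n$. It is $2$-Lipschitz in each of the two *counts* $\mu_\pm\ge0$. The *gain* of $a$ at $R$ is $\mathsf{imp}(R)-\mathsf{imp}(R\cap a)-\mathsf{imp}(R\setminus a)$.

**Definition 1 ($\gamma$-greedy tree).** *A full binary tree of depth $d$, with a split at each internal node, is* $\gamma$-greedy *if each split has gain within $\gamma$ of the maximum at the region of its node.*

Throughout, $0<\gamma\le1/2$ and $0<\delta\le 1$.

### 2.3 Client-Aided Protocols

**Definition 2 (Protocol).** *A* query *is a pair $(P,b)$, where $b\ge1$ is an integer and $P$ is a real polynomial in all features and labels, with $|P|\le1$ on every dataset of the given size. Any real number within $2^{-b}$ of its value is a* legal answer.

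*An* $(r,D,B)$-protocol *asks, for every $n$, at most $r$ batches of queries of degree at most $D$, whose precisions $b$ sum to at most $B$. Each batch may depend arbitrarily on earlier answers. The protocol* succeeds *on a dataset if it outputs a $\gamma$-greedy tree for all legal answers. A deterministic protocol must succeed on every dataset. A randomized protocol must succeed on every dataset with probability at least $2/3$ over its coins.*

Each plaintext slot that the client decrypts is a query, rescaled by its range, and $b$ is the logarithm of the ratio of range to error. Values returned by the client become coefficients of later queries. We charge nothing for the client's computation and messages, or for ciphertext expansion. Dependence on the coins is assumed measurable.

A protocol is *order-invariant* if the value of each query is unchanged when the examples are permuted. A *protocol for binary labels* needs to be bounded and successful only on datasets with binary labels.

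### 2.4 Polynomial Approximation and Growth

**Fact 1 (Approximation [5,18]).** *Let $0<\epsilon<1/2$.*

(a) *Some polynomial $\phi$ of degree $O(\delta^{-1}\log(1/\epsilon))$ has values in $[0,1]$, and is within $\epsilon$ of the step function, on $[-2,2]\setminus(-\delta,\delta)$.*

(b) *Every $\Lambda$-Lipschitz function $[0,1]^8\to[0,1]$ is within $\epsilon$ of a polynomial of degree $O(\Lambda/\epsilon)$ that maps $[0,1]^8$ to $[0,1]$.*

A function $F$ on $\mathbb C^U$ has *growth $\Delta$* if it is continuous and plurisubharmonic, and $F(x)\le\Delta\ln(1+|x|)+O(1)$. An example is $\ln\max(1,|Q_1|,\dots,|Q_j|)$ for polynomials $Q_i$ of degree at most $\Delta$. So is any average of such functions whose polynomials have uniformly bounded coefficients.

**Fact 2 (Bernstein–Walsh–Siciak [9, Chapter 5]).** *If $F$ has growth $\Delta$ and $K=\prod_u I_u$ is a box, then $F(x)\le\max_KF+\Delta\max_u g_{I_u}(x_u)$, where $g_I$ is the Green function of $I$ with pole at infinity. In particular:*

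(a) *If $\mathrm{dist}(x_u,I_u)\le\tau|I_u|$ for all $u$, then $F(x)\le\max_KF+\Delta\min\{2\sqrt\tau,\ \ln(2+4\tau)\}$.*

(b) *If $K=[-c,c]^U$, then $F(x)\le\max_KF+\Delta|x|/c$.*

The two cases follow from $2\cosh g(w)=|w-1|+|w+1|$ and $\sinh g(w)\le|w|$, for $g=g_{[-1,1]}$.

**Fact 3 (Taylor coefficients).** *Let $Q$ have degree at most $M$, and write $Q(x+\zeta)=\sum_\alpha c_\alpha\zeta^\alpha$.*

(a) *(Markov [18], iterated.) If $x$ lies in a box with sides at least $\rho$, then $|c_\alpha|$ is at most $(2M^2/\rho)^{|\alpha|}$ times the maximum of $|Q|$ over the points of the box that agree with $x$ outside the support of $\alpha$.*

(b) *(Mahler [10].) For $\zeta$ uniform on the torus $|\zeta_u|=R_u$, we have $|c_\alpha|\prod_uR_u^{\alpha_u}\le M^{|\alpha|}\exp(\mathbb E\ln|Q(x+\zeta)|)$.*

We sum such bounds using the following inequality, valid in $M$ variables when $M\vartheta\le1/2$:
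$$\sum_{\alpha\ne0}\vartheta^{|\alpha|}\le2M\vartheta.\tag{1}$$

## 3 Training with Low and with High Degree

In this section we give the two upper bounds. Both use the *soft counts* of [1]. For a region defined by at most $d$ splits, replace each indicator in $\mu_\pm(R)$ by $\phi(x[i]-\theta)$ or $\phi(\theta-x[i])$, with $\phi$ from Fact 1(a). The result lies in $[0,1]$, is within $d\epsilon$ of the count, and has degree $O(d\delta^{-1}\log(1/\epsilon))$.

### 3.1 Interactive Training with Soft Counts

**Theorem 1 (Low degree).** *For every $r\ge1$ there is a deterministic, order-invariant $(r,D,B)$-protocol with*
$$D=O(d\delta^{-1}\log(d/\gamma)),\qquad B=O(2^dN^{\lceil d/r\rceil}\log(1/\gamma)).$$

*Proof.* Each round extends the tree from some depth $j$ to depth $j+t$, where $t\le\lceil d/r\rceil$. The client asks for the soft counts of every region obtained from a node of depth $j$ by at most $t$ further splits. These are at most $4\cdot2^{j+t}N^t$ queries, so there are at most $8\cdot2^dN^{\lceil d/r\rceil}$ in all.

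Take $\epsilon=\gamma/(32d)$ and $b=\lceil\log(32/\gamma)\rceil$, and clip the answers to $[0,1]$. Each count is then known to within $\gamma/16$, so the total impurity of the two sides of a split is known to within $\gamma/2$. The split with the smallest estimate is within $\gamma$ of the best. □

For $r=d$ this is the protocol of [1], with a suitable $\phi$ and with clipping added.

### 3.2 Non-Interactive Training

**Theorem 2 (High degree).** *There is a randomized, order-invariant $(1,D,B)$-protocol with*
$$D=O\!\left(\frac{2^dd^3N^4\log(2^dN/\gamma)}{\delta\gamma}\right),\qquad B=(2^d-1)\lceil\log N\rceil.$$
*Its queries have arithmetic circuits of multiplicative depth $\log D+O(1)$ and size polynomial in $n$, $(2N)^d$, $1/\delta$ and $1/\gamma$.*

*Proof.* For every internal node $v$ and split $a$, draw $\omega_{v,a}$ uniformly and independently from $[0,\gamma]$. Let $\mathsf T$ be the tree that maximizes the gain plus $\omega_{v,a}$ at each node. It is $\gamma$-greedy. Put $\gamma'=\gamma/(3\cdot2^dN^2)$. The region of $v$ is independent of the offsets at $v$. By a union bound, with probability at least $2/3$ the perturbed gains at each node of $\mathsf T$ are pairwise at least $\gamma'$ apart. Call this event $E$.

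We first build the comparisons. For a node $v$, a possible region $R$ of $v$, and a pair $\{a,a'\}$, the perturbed gain of $a$ minus that of $a'$ is a function $\Gamma$ of eight counts. Clip $\frac12+\Gamma/\gamma'$ to $[0,1]$, and approximate it by Fact 1(b) with error $1/(8dN)$ and degree $O(dN/\gamma')$. Substitute soft counts of accuracy $\gamma'/64$, which changes $\Gamma$ by at most $\gamma'/4$. Call the result $c_{v,R}(a,a')$, and set
$$c_{v,R}(a',a)=1-c_{v,R}(a,a'),\qquad \mathsf{win}_{v,R}(a)=\prod_{a'\ne a}c_{v,R}(a,a').$$
The last quantity is the probability that $a$ wins all its games in a random tournament. Hence $\sum_a\mathsf{win}_{v,R}(a)\le1$ on every dataset.

Next let $v_0,\dots,v_j=v$ be the path to a node $v$. A sequence of splits $(a_0,\dots,a_j)$ determines regions $R_0,\dots,R_j$ along this path. Give it the weight $\prod_i\mathsf{win}_{v_i,R_i}(a_i)$. The weights are nonnegative and sum to at most $1$. Under $E$, the sequence used by $\mathsf T$ has weight at least $7/8$.

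For each bit in the name of a split, query the sum of the weights, each signed according to that bit of $a_j$. Under $E$ this sum has the correct sign and magnitude at least $3/4$, so $b=1$ suffices. Its degree is $dN\cdot O(dN/\gamma')\cdot O(d\delta^{-1}\log(d/\gamma'))$. The construction has a constant number of stages, and computing the products in each stage by balanced trees gives the stated depth and size. □

For fixed $d$ and $\gamma\le(\delta/N)^C$ with $C$ large, this depth is at most $(1+\epsilon)\log(1/\gamma)$. We do not claim that the circuit is practical.

## 4 Lower Bounds for Training on Encrypted Data

In this section we prove our main result. Section 4.1 derives it from a reduction (Section 4.2) and two round elimination lemmas (Sections 4.3–4.4).

**Theorem 3 (Lower bounds).** *There are absolute constants $C,c>0$ such that the following holds whenever $\gamma D\le(2rN)^{-Cd(d+r^2)}$.*

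(a) *If $k\ge2^{r+1}d$, every randomized $(r,D,B)$-protocol has*
$$B\ge\frac{c}{2^dr^4}\Big(\frac N{4d}\Big)^{d/r}\log\frac1{\gamma D}.$$

(b) *If $k\ge4d$, $t\ge1$ is an integer, and $h=d-1-r(t-1)\ge0$, every deterministic $(r,D,B)$-protocol has*
$$B\ge\frac{c\,2^h}{r^3}\Big(\frac N{4d}\Big)^{t}\log\frac1{\gamma D}.$$

*Both bounds also hold for order-invariant protocols for binary labels.*

The bounds in the introduction follow by taking $D\le\gamma^{-1+\epsilon}$ and $t=\lceil d/r\rceil$. Taking $t=1$ and $r=d$ shows that the factor $2^d$ in the communication of [1] is also needed by deterministic protocols, up to a polynomial in $d$.

### 4.1 The Path Problem

Let $\mathcal F(m,A,\ell)$ be the forest of $m$ complete $A$-ary trees of depth $\ell$, where $A\ge2$. Let $\mathcal F^+(A,\ell)$ be $\mathcal F(1,A,\ell)$ with two children attached to each leaf. Within a tree, nodes are named by words over $[A]$. We write $U$ for the set of non-root nodes of a forest, and $M=|U|$.

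An input $z\in[-1,1]^U$ *forces* a path from a root *with margin $\eta$* if each node on the path exceeds all its siblings by at least $\eta$. In the problem $\mathsf{Path}(\mathcal F,\eta)$ one outputs a root-to-leaf path in each tree. It must be the forced one whenever such a path exists.

*Analytic protocols* for this problem are as in Definition 2, except for the queries. A query is a function that is holomorphic and bounded by $1$ on $\mathbb D=\{z\in\mathbb C^U:|z|<2\}$, and real at real points. The *cost* is the bound on the sum of the precisions. We will eliminate a round from a protocol of cost $B'$ under the conditions
$$1\le t\le\ell,\qquad \rho\le(10rM)^{-100},\qquad B'\le\frac{mA^t\log(1/\rho)}{800r^2}.\tag{2}$$
Here $m=1$ for $\mathcal F^+$, and $r$ remains the original number of rounds.

*Proof (of Theorem 3).* Put $h=0$ in case (a). Let $\ell=d-h$ and $A=s\lfloor(k-h)/\ell\rfloor\ge s\lfloor k/d\rfloor\ge N/(2d)$. Lemma 1 gives an $r$-round analytic protocol of cost $5B$ for $\mathsf{Path}(\mathcal F(2^h,A,\ell),\eta)$, with $\eta\le\gamma D(2N)^{O(d^2)}$. For $C$ large, $\log(1/\eta)\ge\frac12\log(1/\gamma D)$. All forests below have $M\le4(2N)^d$, so both choices of $\rho$ below satisfy the middle condition of (2).

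We first prove (b). Let $\rho^{9r}=\eta$, and suppose that
$$5B\le2^{h-1}(A/2)^t\log(1/\rho)/(800r^2).$$
Lemma 4 removes one round and $t-1$ levels, and divides the margin by $\rho^9$. It keeps at least a $1-\frac1{2r}$ fraction of the trees and of the arity. Since $(1-\frac1{2r})^r\ge\frac12$ and $\ell=r(t-1)+1$, it can be applied $r$ times. We obtain a protocol without queries for a nonempty forest of depth $1$ and arity at least $2$, with margin $1$. This is impossible, and (b) follows.

For (a) we first subdivide the levels. Let $A_1=\lfloor(A/2)^{1/r}\rfloor\ge2$ and $\vartheta=\eta^{1/(r+2)}\le1/8$. Cut the levels of $\mathcal F^+(A_1,rd)$ into $d$ groups of $r$, adding the extra level to the last group. There are at most $A$ ways to cross a group, and we identify them with distinct letters of $[A]$. Given an input $z'$, assign to the node of $\mathcal F(1,A,d)$ that crosses its group through $u_1,\dots,u_j$ the value $\frac12(1+\sum_i\vartheta^iz'_{u_i})$. Assign $0$ to unused nodes.

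This real affine map takes inputs to inputs and $\mathbb D$ into $\mathbb D$. Suppose that $z'$ forces a path with margin $8\vartheta$. The corresponding crossing beats one that first deviates at step $i\le r+1$ by at least $\frac12\vartheta^i(8\vartheta-\frac{16}7\vartheta)\ge\eta$. It beats unused nodes by at least $3/7$. So we have a protocol for $\mathsf{Path}(\mathcal F^+(A_1,rd),8\vartheta)$.

Now let $\rho^{9r}=8\vartheta$, and suppose that $5B\le A_1^d\log(1/\rho)/(800r^2)$. Apply Lemma 5 $r$ times with $t=d$. We obtain a protocol without queries that chooses between two children with error at most $(1+\rho)^r(\frac13+\frac1{25})<\frac12$. This is impossible. Since $A_1\ge\frac12(N/4d)^{1/r}$ and $\log(1/\rho)=\Omega(r^{-2}\log(1/\gamma D))$, part (a) follows. □

### 4.2 From Training to the Path Problem

**Lemma 1.** *Let $0\le h<d$, $\ell=d-h$ and $A=s\lfloor(k-h)/\ell\rfloor\ge2$. There is $\kappa\ge(2N)^{-O(d^2)}$ such that, if $\eta=3\gamma D/\kappa\le1$, every $(r,D,B)$-protocol yields an $r$-round analytic protocol of cost $5B$ for $\mathsf{Path}(\mathcal F(2^h,A,\ell),\eta)$, with the same coins and error bound. The same holds for order-invariant protocols for binary labels.*

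*Proof.* We first construct the dataset. Fix an allowed value in each cell, and name these values $0,\dots,s$. The first $h$ features, the *selectors*, range over $\{0,1\}$. We record them as $\sigma\in\{\pm1\}^h$, which also indexes the trees of the forest. Next come $\ell$ groups of $A/s$ features, ranging over $\{0,\dots,s\}$. Any remaining features are constant. The dataset has one example at each point of this grid, so the features of a random example are independent.

Identify the letters at level $j$ with the $A$ splits on group $j$. For such a split $a=\{x[i]\ge\theta_e\}$, let $p_a\in(0,1)$ be its probability, and put
$$\chi_a=(s+1)\big(\mathbf 1_{x[i]=e}-\mathbf 1_{x[i]=e-1}\big).$$
Then $\mathbb E\chi_a=0$, and $\mathbb E[\chi_a\mathbf 1_{a'}]$ is $1$ if $a'=a$ and $0$ otherwise. Let $\Theta=64(2A^2)^\ell$ and $\beta_j=2^{-h}\Theta^{j-\ell-1}$. An example with selectors $\sigma$ receives the label
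$$y^z=\sum_{j=1}^h2^{-j-2}\sigma_j+\sum_{j=1}^\ell\ \sum_{u=(\sigma;a_1,\dots,a_j)}\beta_j\sqrt{p_{a_j}(1-p_{a_j})}\,\Big(2+\frac{z_u}D\Big)\chi_{a_1}\cdots\chi_{a_j}.\tag{3}$$
For real $|z|\le D$ and $j\le\ell+1$, the terms of levels less than $j$ in the second sum have total magnitude at most $\sum_{i<j}\frac32\beta_i(2A^2)^i\le\beta_j/16$. In particular, the whole second sum is at most $2^{-h-4}$ in magnitude, and $|y^z|\le1$.

Next we compute the gains. Suppose that $R$ has probability $\mu$ and that $a$ has conditional probability $p\in(0,1)$ in $R$. Expanding the definition shows that the gain is $\mathsf{sc}^2/(2\mu)$, where the *score* is
$$\mathsf{sc}=\big|\mathbb E[y^z\mathbf 1_R(\mathbf 1_a-p)]\big|\big/\sqrt{p(1-p)}.$$
Splits with $p\in\{0,1\}$ have gain zero. By Cauchy–Schwarz, a summand of $y^z$ bounded by $\beta$ contributes at most $\mu\beta$ to the score.

Let $R$ fix the first $j-1<h$ selectors. The nontrivial split on selector $i\ge j$ has score $\mu2^{-i-2}$, and all other splits have score at most $\mu2^{-h-4}$. So selector $j$ has the largest gain, by at least $8^{-h-2}$.

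Now let $R$ fix $\sigma$ and be cut out by the further splits $a_1,\dots,a_{j-1}$, taking the side $a_i$ each time. The first sum in (3) is constant on $R$. A term of level greater than $j$ has mean-zero factors in groups $j$ and $j+1$. At least one of them is independent of everything else, so the term contributes nothing. There are two cases.

- If $a$ is not in group $j$, the terms of level $j$ vanish for the same reason. Hence $\mathsf{sc}\le2^{-h}\beta_j/16$.
- If $a$ is in group $j$, the terms of levels less than $j$ vanish, since $\mathbf 1_a-p$ is independent of them and of $R$. Only $u=(\sigma;a_1,\dots,a_{j-1},a)$ contributes, and $\mathsf{sc}=2^{-h}\beta_j(2+z_u/D)$.

Put $\kappa=4^{-h-1}\beta_1^2$. If $z$ forces a path with margin $\eta$, then the selectors and the splits on that path each win by at least $\kappa\eta/D=3\gamma$. So every $\gamma$-greedy tree displays every forced path.

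Finally we translate the queries. For a query $(P,b)$, the function $P(y^z)$ is a polynomial in $z$ of degree at most $D$, bounded by $1$ on $[-D,D]^U$. By Fact 2(b) it is bounded by $e^2<8$ on $\mathbb D$. We ask $P(y^z)/8$ with precision $b+4\le5b$.

For binary labels, take $n_0$ copies of each of the $G$ grid points. By symmetrization [12], an order-invariant query is a polynomial $\bar P$ of degree at most $D$ in the $G$ label averages. It is bounded by $1$ on a grid of mesh $2/n_0$ in $[-1,1]^G$. Markov's inequality gives $\max|\bar P|\le1+(GD^2/n_0)\max|\bar P|$ on the cube. So for large $n_0$ we have $|\bar P|\le1.05$ there, with partial derivatives at most $1.05D^2$. We ask $\bar P(y^z)/8$ with precision $b+4$, noting that $1.05e^2<8$. For $n_0$ large in terms of $G,D,B,\gamma$, rounding $y^z$ to attainable averages changes every $\bar P$ by at most $2^{-B-1}$ and every gain by at most $\gamma/2$. The answers are then legal for the rounded dataset, and its $\gamma$-greedy trees still display the forced paths. □

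### 4.3 The Structure of One Round

Assume (2) from now on, and put
$$\Delta=\frac{4B'}{\log(1/\rho)}\le\frac{mA^t}{200r^2}\le M.$$
We use inputs of the form $z=\rho x$. Fix the coins, and let $(f_i,b_i)$ be the queries of the first round. Let $T_i$ be the Taylor polynomial at $0$ of $2^{b_i}f_i(\rho x)$, of degree $\lfloor(b_i+3)/\log(1/\rho)\rfloor$. Each homogeneous part of $f_i$ is bounded by $1$ on $\mathbb D$. Therefore
$$|2^{b_i}f_i(\rho x)-T_i(x)|\le\tfrac14\ \text{ on }\mathbb D,\qquad\sum_i\deg T_i\le\Delta.\tag{4}$$

For a set $I$ of queries and a set $J\subseteq U$ of the same size, define the *minor*
$$Q_{I,J}=\det(x_u\,\partial_uT_i)_{i\in I,\,u\in J},\qquad\text{and put}\quad W(x)=\max_{I,J}|Q_{I,J}(x)|.$$
Every minor has degree at most $\Delta$. The empty minor is $1$, so $W\ge1$ and $\ln W$ has growth $\Delta$.

Call $x^*\in[-1,1]^U$ *stable* if a single minor $Q$ satisfies $W\le3|Q|$ throughout the complex polydisc $|x-x^*|<\rho^2$. For this it suffices that, for some point $x^\circ$, every minor stays within $W(x^\circ)/2$ of its value at $x^\circ$ on that polydisc.

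The next lemma finds the subtree in which we will look for a stable point. The *wide* interval of a node is $[-1,0]$. Its *narrow* interval is $[2i\rho,(2i+1)\rho]$, where $i$ is its last letter. For a word $\mathbf a$, let $V_{\mathbf a}$ be the set of nodes strictly below $\mathbf a$ in all the trees. Let $\mathsf{Wide}$ and $\mathsf{Narrow}$ be the corresponding boxes on $V_{\mathbf a}$.

**Lemma 2.** *Let $F$ have growth $\Delta$ and let $0\le q\le\ell$. There are a word $\mathbf a\in[A]^q$ and a box $K$ on $U\setminus V_{\mathbf a}$, each of whose sides is wide or narrow, such that every point of $K$ forces $\mathbf a$ in every tree with margin $\rho$, and*
$$\max_{K\times\mathsf{Wide}}F\le\max_{K\times\mathsf{Narrow}}F+H,\qquad H=\frac{2\Delta\ln(1/\rho)}{A^q}+\frac1r.$$

*Proof.* Start with all intervals wide. Visit the nonempty words in lexicographic order, each word before its extensions. At each word, narrow its interval in every tree. We track the maximum of $F$ on the current box.

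By Fact 2(a), the first maximum exceeds the last by at most $\Delta\ln(2+8/\rho)\le2\Delta\ln(1/\rho)$. By the same fact, each of the at most $M$ steps raises the maximum by at most $2\Delta\sqrt{3M\rho}\le1/(rM)$. The sets $V_{\mathbf a}$ are narrowed in $A^q$ disjoint runs of consecutive steps. So during some run the maximum falls by at most $H$.

Let $K$ be the box of the other coordinates during that run. Each nonempty prefix of $\mathbf a$ is then narrow. Its earlier siblings are narrow with smaller letters, and its later siblings are wide. Hence it exceeds them all by at least $\rho$. □

Near a stable point, the coordinates that vanish at that point can be changed without the first round noticing.

**Lemma 3.** *Let $x^*$ be stable and let $x^*_V=0$. There is a holomorphic map $\Psi(w,v)\in\mathbb C^U$, defined for $|w-x^*|<\rho^2/2$ and $v\in\mathbb C^V$ with $|v|<2\rho^8$, and real at real points, such that*
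$$\Psi_V=w_V+v,\qquad|\Psi-w|\le12M\rho^6,\qquad|T_i(\Psi)-T_i(w)|\le\tfrac12\ \text{ for all }i.$$

*Proof.* Let $Q=Q_{I,J}$ witness stability. It has no zero on the polydisc, so $J\cap V=\emptyset$ and the matrix $(\partial_uT_i)_{I,J}$ is invertible there. For $c\in V$, let $X_c=\partial_c+\sum_{u\in J}\xi_{uc}\partial_u$ be the unique vector field of this form that annihilates $T_i$ for all $i\in I$. Cramer's rule and the Schur complement formula give
$$\xi_{uc}=\pm\frac{x_u\,Q_{I,\,J\cup\{c\}\setminus\{u\}}}{x_c\,Q},\qquad X_cT_i=\pm\frac{Q_{I\cup\{i\},\,J\cup\{c\}}}{x_c\,Q}\quad(i\notin I).$$
Each minor $Q'$ in a numerator vanishes when $x_c=0$, and $|Q'/Q|\le3$. Since $x_c^*=0$, the Schwarz lemma in the variable $x_c$ gives $|Q'/(x_cQ)|\le3\rho^{-2}$. Hence $|\xi_{uc}|\le6\rho^{-2}$ and $|X_cT_i|\le3\rho^{-2}$.

Let $\Psi(w,v)$ be the time-one flow of $\sum_cv_cX_c$ from $w$. Its speed is at most $12M\rho^6<\rho^2/2$, so it stays in the polydisc and depends holomorphically on $(w,v)$. It is real for real data, because the $T_i$ have real coefficients. Along the flow each $T_i$ changes by at most $6M\rho^6\le\frac12$. □

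### 4.4 Eliminating a Round

Both elimination lemmas use the following simulation. Take $\mathbf a$ and $K$ from Lemma 2, and a stable point $x^*\in K\times\mathsf{Wide}$. Suppose that $x^*_V=0$, where $V\subseteq V_{\mathbf a}$ is the set of non-root nodes of a forest $\mathcal F'$ that is rooted at copies of $\mathbf a$ and whose leaves are leaves of the original forest. Let $w$ belong to the real cube
$$\mathcal C=\{w:\ w_u=\rho^3\text{ for }u\in V,\ \ |w_u-x^*_u|\le\rho^4\text{ for }u\notin V\}.$$
On an input $z'$ for $\mathcal F'$, run the given protocol on the input $\rho x$, where $x=\Psi(w,\rho^8z')$.

- The first round is answered by $2^{-b_i}T_i(w)$. These answers do not depend on $z'$, and they are legal by (4) and Lemma 3.
- A later query $f$ becomes $z'\mapsto f(\rho\Psi(w,\rho^8z'))$. This is an analytic query with the same precision.
- If $z'$ forces $\pi$ with margin $\eta\le1$, then $\rho x$ forces $\mathbf a\pi$ with margin $\rho^9\eta$.

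The last item uses only that $x_u=\rho^3+\rho^8z'_u$ on $V$ and $|x_u-x_u^*|\le2\rho^4$ elsewhere. Indeed, the margin of $x$ along $\mathbf a$ is at least $\rho-4\rho^4$. Below $\mathbf a$, a sibling outside $V$ has value at most $2\rho^4$, and a sibling in $V$ loses by at least $\rho^8\eta$.

It remains to find stable points.

**Lemma 4 (Deterministic protocols).** *Assume (2) and $\eta\le1$. A deterministic protocol of cost $B'$ for $\mathsf{Path}(\mathcal F(m,A,\ell),\rho^9\eta)$ yields one of cost $B'$, with one round fewer, for $\mathsf{Path}(\mathcal F(m',A',\ell-t+1),\eta)$, where $m'=\lceil(1-\frac1{2r})m\rceil$ and $A'=\lceil(1-\frac1{2r})A\rceil$.*

*Proof.* Apply Lemma 2 with $F=\ln W$ and $q=t-1$. Partition $V_{\mathbf a}$ into $mA$ *blocks*, each consisting of a child of $\mathbf a$ in one tree together with its descendants. Let $\nu(x)$ be the number of blocks on which $x$ is not identically zero, and put $\lambda=\rho^{-1/2}$. The function $\lambda^{-\nu(x)}W(x)$ is upper semicontinuous. Let $x^*$ maximize it on $K\times\mathsf{Wide}$, with value $\Gamma$.

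We first show that $x^*$ is stable. Changing $j$ coordinates raises $\nu$ by at most $j$, so $W\le\lambda^jW(x^*)$ at all points of the box obtained in this way. By Fact 3(a), every minor has Taylor coefficients $|c_\alpha|\le(2M^2\lambda/\rho)^{|\alpha|}W(x^*)$ at $x^*$. By (1), it changes by at most $4M^3\rho^{1/2}W(x^*)\le W(x^*)/2$ within radius $\rho^2$.

Next we bound $\nu(x^*)$. Fix a point of $K$, and expand a minor around $0$ in the variables $V_{\mathbf a}$. By Fact 3(a) for the box $\mathsf{Wide}$, the coefficients are at most $(2M^2\lambda)^{|\alpha|}\Gamma$. Narrow coordinates are at most $3M\rho$, so (1) gives $W\le2\Gamma$ on $K\times\mathsf{Narrow}$. Lemma 2 now yields $\lambda^{\nu(x^*)}\Gamma=W(x^*)\le2e^H\Gamma$, and so $\nu(x^*)\le4\Delta/A^{t-1}+\frac12$. As $\nu(x^*)$ is an integer,
$$\nu(x^*)\le\frac{8\Delta}{A^{t-1}}<\frac m{2r}\cdot\frac A{2r}.$$

Thus fewer than $m/(2r)$ trees have more than $A/(2r)$ nonzero blocks. The zero blocks therefore contain a copy $V$ of the non-root nodes of $\mathcal F(m',A',\ell-t+1)$. The simulation, with any $w\in\mathcal C$, completes the proof. □

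For randomized protocols the point $x^*$ must not depend on the coins. The map $\Psi$ does depend on them, and we hide this dependence by choosing $w$ at random.

**Lemma 5 (Randomized protocols).** *Assume (2) and $\eta\le1$. A protocol of cost $B'$ and error probability $p$ for $\mathsf{Path}(\mathcal F^+(A,\ell),\rho^9\eta)$ yields one of cost $B'$, with one round fewer, for $\mathsf{Path}(\mathcal F^+(A,\ell-t),\eta)$, whose error probability is at most $(1+\rho)p+\frac1{25r}$.*

*Proof.* Let $F=\mathbb E\ln W$, the expectation being over the coins. The coefficients of the minors are uniformly bounded, so $F$ has growth $\Delta$. Apply Lemma 2 with $q=t$, and put $V=V_{\mathbf a}$. Let $x^\circ$ maximize $F$ on $K\times\mathsf{Narrow}$. Let $x^*$ be $x^\circ$ with its coordinates in $V$ set to zero.

We first show that $x^*$ is stable for most coins. Consider the torus around $x^\circ$ with radii $R_u=\rho^{0.1}$ on $V$ and $R_u=\rho^{1.1}$ elsewhere. Apply Fact 2(a) to $K\times\mathsf{Wide}$ with $\tau=2\rho^{0.1}$. It shows that $F\le F(x^\circ)+H+1/r$ on this torus.

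For fixed coins, let $Y$ be the average of $\ln W$ on the torus, minus $\ln W(x^\circ)$. Plurisubharmonicity gives $Y\ge0$, and we have just shown $\mathbb EY\le H+1/r$. Hence
$$\Pr\big[Y>\tfrac12\ln(1/\rho)\big]\le\frac{4\Delta}{A^t}+\frac4{r\ln(1/\rho)}\le\frac1{25r}.$$
Outside this event, Fact 3(b) shows that the Taylor coefficients of every minor at $x^\circ$ satisfy
$$|c_\alpha|\prod_uR_u^{\alpha_u}\le M^{|\alpha|}\rho^{-1/2}W(x^\circ).$$
By (1), the minor changes by at most $2M^2\rho^{0.3}W(x^\circ)\le W(x^\circ)/2$ on the polydisc with radii $\rho^{0.8}R_u$ around $x^\circ$. That polydisc contains $\{|x-x^*|<\rho^2\}$, so $x^*$ is stable.

The new protocol draws the coins and gives up if $x^*$ is not stable. Otherwise it runs the simulation with $w$ uniform in $\mathcal C$.

To bound its error, fix $z'$ and coins for which $x^*$ is stable. Consider $w\mapsto\Psi(w,\rho^8z')$ as a map of the coordinates outside $V$. By Lemma 3 and Cauchy's estimate, its derivative on $\mathcal C$ differs from the identity by at most $48M\rho^4$ in each entry. So it is injective on $\mathcal C$, with Jacobian at least $(1-48M^2\rho^4)^M$. Its image lies in
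$$\mathcal C'=\{x:\ x_u=\rho^3+\rho^8z'_u\text{ for }u\in V,\ \ |x_u-x^*_u|\le\rho^4(1+12M\rho^2)\text{ for }u\notin V\}.$$
Therefore the density of $x$, relative to the uniform distribution on $\mathcal C'$, is at most
$$(1+12M\rho^2)^M(1-48M^2\rho^4)^{-M}\le1+\rho.$$
The uniform distribution on $\mathcal C'$ does not depend on the coins. Under it, the original protocol fails on $\rho x$ with probability at most $p$. So the simulation is run and fails with probability at most $(1+\rho)p$, as required. □

## 5 Conclusions

For trees of fixed depth, sufficiently small $\gamma$, and servers that release bounded real polynomials at costs independent of the dataset size, we located the multiplicative depth at which the client's help stops being necessary. It is $(1\pm\epsilon)\log(1/\gamma)$. Below this depth, sending soft counts to the client as in [1] is optimal up to a constant factor, among deterministic protocols for every fixed $r$ and among randomized protocols when $r$ divides $d$. Above it, a randomized server can train alone.

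Two questions remain open. When $r$ does not divide $d$, our bounds leave the exponent of $N$ for randomized protocols between $d/r$ and $\lceil d/r\rceil$. For binary labels, we do not know whether the same bounds hold for all randomized servers, including those that are not order-invariant.
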